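\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\usepackage{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{Corollary}[theorem]{Corollary}
\newtheorem{Lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{Optimal Error Bounds for $T_2$ Spectrum Quantification over All Pulse Sequences in a Non-Exchanging Bloch Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In vivo, an error bound for $T_2$ must be computed without ground truth, and it cannot take a single exponential decay for granted. We study the smallest such bound when the pulse sequence and the estimator are both free. The model is a voxel of non-exchanging compartments that feel the same fields, have an arbitrary $T_2$ spectrum in a bounded range, and are observed in white Gaussian noise of known level. First, if the compartments share a known $T_1$, the data of every sequence of duration $T$, with or without feedback, can be simulated exactly from the plain decay curve with noise variance divided by $1+T/(2T_1)$. An ideal Ernst-angle train nearly attains this gain when $T_2\log\mathrm{SNR}\ll T_1\ll T$. Second, we find the smallest valid error bound, as $T\to\infty$, for the amount of water whose $T_2$ exceeds a threshold. Let the true spectrum have a positive continuous density $p$ on finitely many intervals, and let $r$ be the threshold rate. The bound is asymptotic to $2\pi p(r)/(D(r)\log T)$ if $r$ is inside the support, and it is $T^{-u(r)/2+o(1)}$ if $r$ is outside. Here $u$ is a harmonic measure determined by the support and $D$ is its normal derivative. Repeated ideal $90^\circ$ pulses and a convex program attain both laws. If instead $T_1\propto T_2^{\beta}$ by a known relation with $\beta\ge0$, the $T_1$ contrast improves these laws exactly when $\beta>1$.
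\end{abstract}

\section{Introduction}

Myocardial edema prolongs the transverse relaxation time $T_2$, and lesions are identified by comparing $T_2$ with a threshold. The true value is never available in a patient. Zhang et al.\ \cite{source} therefore asked how large the error of a $T_2$ estimate can be when no reference exists. They bounded the error of a physics-informed neural network (PINN) by its residuals, together with terms containing the noise and the noiseless signal. Their analysis concerns one decay curve with one unknown rate, and they leave multiple unknown parameters open.

Two choices lie behind any such bound. One is the tissue model: a voxel can hold several kinds of water, so its decay is a mixture of exponentials. The other is the acquisition: a scanner can drive the magnetization in many other ways, as in fingerprinting \cite{ma} and in sequences that adapt to the incoming data \cite{beracha}. This raises the question of how accurately a $T_2$ spectrum can be certified by any sequence and any algorithm.

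Earlier work is of two types. 1) Sequence design minimizes a Cram\'er--Rao bound numerically for a few parameters \cite{zhao,asslander,leitao}. These problems are not convex, and the computation does not certify a global optimum. The Ernst angle \cite{ernst} has been proved optimal for the signal-to-noise ratio (SNR) of a single spin species \cite{lapert}, which does not measure the ability to separate species. 2) Laplace inversion fixes the acquisition. Its resolution is known to grow logarithmically with the SNR and to improve with prior knowledge of the support \cite{bertero}; the same logarithmic order appears in Tauberian remainder theory \cite{korevaar}. Bounds on functionals of a nonnegative spectrum can be computed by optimization \cite{whittall,stark,parker}. Recent papers study the extrapolation of decay curves \cite{brown} and the heterogeneity that finitely many readings can hide \cite{kzhang}. Adding a $T_1$ dimension has been reported to stabilize the inversion \cite{celik}. These results do not say whether another sequence could avoid the ill-posedness.

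This paper answers the question for non-exchanging compartments that feel the same fields and are observed in white Gaussian noise. For a common known $T_1$, Theorem~\ref{thm:sim} shows that every sequence is a randomized function of one noisy decay curve. The statement is exact at every scan time and applies to every loss function. Theorem~\ref{thm:ernst} gives a near converse with ideal pulses. Theorem~\ref{thm:law} then determines the smallest ground-truth-free error bound for the water content beyond a threshold, for a fixed regular spectrum and long scans. It gives the exact constant when the threshold is inside the support and the exact exponent when it is outside. Corollary~\ref{cor:power} decides, for power laws linking $T_1$ to $T_2$, when $T_1$ contrast changes the answer. To our knowledge these statements are new, and the constant in Theorem~\ref{thm:law} is new even for the plain decay curve.

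Several tools are borrowed. Lemma~\ref{lem:energy} is a storage function argument in the sense of Willems \cite{willems}, and $1/T_2$ was used as a spectral variable for pulse design in \cite{rourke}. Simulation is Blackwell's comparison of experiments \cite{blackwell}, and a scalar analogue of our treatment of feedback occurs in differential privacy \cite{smith}. Reducing error bounds to a modulus of continuity is standard \cite{donoho}. Our evaluation of the modulus is modeled on the Markov--Stieltjes inequalities and the asymptotics of Christoffel functions \cite{totik}, and on the role of harmonic measure in analytic continuation \cite{trefethen}.

\section{Proposed Method}

We describe the model, construct a computable error bound, and then compare it with all other sequences and estimators. A time unit is fixed throughout. We write $\|\cdot\|$ for the norm of $L^2(0,\infty)$ and $\HH=\{z\in\mathbb{C}:\re z>0\}$.

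\subsection{Bloch equation}

A compartment with rates $R=1/T_2$ and $R_1=1/T_1$ and unit equilibrium magnetization obeys
\[
\frac{\dd\mathbf{M}}{\dd t}=\gamma\,\mathbf{M}\times\mathbf{B}-\Gamma\mathbf{M}+R_1\mathbf{k},
\qquad \Gamma=\operatorname{diag}(R,R,R_1),\qquad \mathbf{k}=(0,0,1)^{\top}.
\]
Let $U(t)\in SO(3)$ be the rotation that the field would produce without relaxation. Starting from equilibrium,
\begin{equation}\label{eq:bloch}
\mathbf{M}=U\mathbf{X},\qquad
\frac{\dd\mathbf{X}}{\dd t}=U^{\top}\big(-\Gamma U\mathbf{X}+R_1\mathbf{k}\big),\qquad \mathbf{X}(0)=\mathbf{k}.
\end{equation}
This form makes sense for every measurable $U$. Hard pulses are jumps of $U$.

\begin{definition}[Pulse sequence]
A pulse sequence of duration $T$ consists of a random spin label $\xi$, rotations $U(t,\xi)$, and complex receiver weights $q(t,\xi)$ with $|q|\le1$, for $0\le t\le T$. Both $U$ and $q$ are jointly measurable and may depend predictably on the data already recorded. They do not depend on the compartment. The signal of a compartment is the average over the label,
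\[
s_R(t)=\mathbb{E}_\xi\big[q(t,\xi)\,(M_x+iM_y)(t,\xi;R)\big].
\]
\end{definition}

The label can describe position, field inhomogeneity or a path of motion, so gradients and slice profiles are included. Dead time is $q=0$. An ideal spoiler is a rotation about $\mathbf{k}$ by an independent uniform angle contained in $\xi$. By linearity, it has the effect of setting the transverse magnetization to zero. We call a sequence \emph{ideal} if it uses only hard pulses, ideal spoilers and free relaxation on resonance, with $q=1$.

\begin{definition}[Spectrum and noisy data]
Fix $I=[R_-,R_+]$ with $0<R_-<R_+<\infty$. A spectrum is a finite nonnegative measure $\mu$ on $I$, with mass $|\mu|$. Its decay curve and its signal are
\[
f_\mu(\tau)=\int e^{-R\tau}\,\mu(\dd R),\qquad s_\mu(t)=\int s_R(t)\,\mu(\dd R).
\]
The same notation is used for signed measures. The data are $\dd Y=s_\mu\,\dd t+\sigma\,\dd W$, where $\sigma>0$ is known and the real and imaginary parts of $W$ are independent standard Brownian motions. Their law is $\PP_\mu$.
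\end{definition}

We use one of two assumptions on $T_1$.
\begin{itemize}
\item[(A)] All compartments have the same known $T_1$.
\item[(B)] $R_1=\psi(R)$, where $\psi:\HH\to\HH$ is known, holomorphic, and real on $(0,\infty)$.
\end{itemize}
Assumption (B) contains (A). It also contains $R_1=c_0+c_1R$ with $c_0,c_1>0$, and $T_1\propto T_2^\beta$ with $0\le\beta\le1$.

Under (B) we may replace $R$ by $z\in\HH$ in \eqref{eq:bloch}. The solution lies in $\mathbb{C}^3$ and is holomorphic in $z$. Since $U$ is unitary, $\frac12\frac{\dd}{\dd t}|\mathbf{X}|^2\le-\min(\re z,\re\psi)|\mathbf{X}|^2+|\psi||\mathbf{X}|$. Hence $s_z(t)$ is holomorphic in $z$, and for every sequence, data path and time,
\begin{equation}\label{eq:holo}
|s_z(t)|\le\max\Big\{1,\ \frac{|\psi(z)|}{\min(\re z,\re\psi(z))}\Big\}.
\end{equation}
In particular the signal is bounded. So even with feedback, $\PP_\mu$ is well defined by its Girsanov density with respect to the pure noise law $\PP_0$.

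\subsection{A computable error bound for the $T_2$ spectrum}\label{sec:method}

Fix a threshold rate $r\in(R_-,R_+)$. The quantity of interest is the water content with $T_2\ge1/r$,
\[
\theta(\mu)=\mu([R_-,r]).
\]

\begin{definition}[Valid error bound]
Fix $0<\alpha<1/2$. A valid error bound consists of a pulse sequence and two functions $\hat\theta$ and $\mathcal{E}$ of its data such that $\PP_\mu(|\hat\theta-\theta(\mu)|\le\mathcal{E})\ge1-\alpha$ for every spectrum $\mu$.
\end{definition}

Our construction follows the strict bounds approach of \cite{stark,parker}. For $T\ge3$ put $P=\log^2T$, $n=\lfloor T/P\rfloor$ and $d=\lceil P\rceil$. Repeat the following ideal block $n$ times: apply a $90^\circ$ pulse taking $\mathbf{k}$ to the $x$-axis, record for time $P$, and spoil. Average the real parts of the $n$ records and extend the average by zero beyond $P$. Let $\hat f$ be its orthogonal projection onto the span of $\tau^ke^{-R_-\tau}$, $0\le k<d$.

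Under (B), a compartment enters each record with amplitude between $1-e^{-P\min_I\psi}$ and $1$. The part of $e^{-R\tau}$ beyond $P$ has norm $e^{-RP}/\sqrt{2R}$. By the Laguerre expansion, the distance of $e^{-R\tau}$ from the span is $\big(\frac{R-R_-}{R+R_-}\big)^d/\sqrt{2R}$. So the bias of $\hat f$ has norm at most $\eta_T|\mu|$, where
\[
\eta_T=\frac{1}{\sqrt{2R_-}}\Big[e^{-P\min_I\psi}+e^{-PR_-}+\Big(\frac{R_+-R_-}{R_++R_-}\Big)^d\Big].
\]
The noise in $\hat f$ has expected squared norm at most $\sigma^2d/n$. Put $\alpha_T=\min(\alpha,1/\log T)$ and $\varrho_T=\sigma\sqrt{d/(n\alpha_T)}$. By Markov's inequality, the convex set
\begin{equation}\label{eq:set}
\mathcal{C}=\{\mu\ge0:\ \|\hat f-f_\mu\|\le\varrho_T+\eta_T|\mu|\}
\end{equation}
contains the true spectrum with probability at least $1-\alpha_T$. Let $\hat\theta$ and $\mathcal{E}$ be the midpoint and half-length of the interval $\theta(\mathcal{C})$. If this interval is empty or unbounded, take $\hat\theta=0$ and $\mathcal{E}=\infty$. This is a valid error bound at every $T\ge3$.

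\subsection{Theoretical analysis}

We first compare an arbitrary sequence with the decay curve. Under (A), define the gain
\[
G=1+\frac{T}{2T_1}.
\]

\begin{Lemma}[Energy inequality]\label{lem:energy}
Under (A), every sequence, every data path and every finite signed measure $\nu$ on $I$ satisfy
\[
\int_0^T|s_\nu(t)|^2\,\dd t\le G\,\|f_\nu\|^2.
\]
\end{Lemma}

\begin{proof}
Fix the data path and the label. Write $f=f_\nu$ and
\[
\mathbf{N}(t,\tau)=\int e^{-R\tau}\,\mathbf{M}(t;R)\,\nu(\dd R),\qquad\tau\ge0,
\]
with transverse part $\mathbf{N}_\perp$ and longitudinal part $N_z$. Since $U$ does not depend on $R$, we have $|\mathbf{N}|=|\int e^{-R\tau}\mathbf{X}\,\dd\nu|$, which is Lipschitz in $t$. Multiplication by $-R$ under the integral is differentiation in $\tau$. Thus \eqref{eq:bloch} gives, for almost every $t$,
\[
\tfrac12\partial_t|\mathbf{N}|^2=\mathbf{N}_\perp\cdot\partial_\tau\mathbf{N}_\perp+R_1N_z(f-N_z).
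\]
All terms decay exponentially in $\tau$. Integrate over $\tau$ and use $N_z(f-N_z)=f^2/4-(N_z-f/2)^2$:
\[
\frac{\dd}{\dd t}\|\mathbf{N}(t,\cdot)\|^2=-|\mathbf{N}_\perp(t,0)|^2+\frac{R_1}{2}\|f\|^2-2R_1\|N_z(t,\cdot)-f/2\|^2.
\]
Since $\|\mathbf{N}(0,\cdot)\|=\|f\|$, it follows that $\int_0^T|\mathbf{N}_\perp(t,0)|^2\dd t\le G\|f\|^2$. Finally $|s_\nu(t)|^2\le\mathbb{E}_\xi|\mathbf{N}_\perp(t,0)|^2$ by Jensen's inequality.
\end{proof}

\begin{theorem}[Simulation of every sequence]\label{thm:sim}
Assume (A), and consider the noisy decay curve
\begin{equation}\label{eq:decay}
\dd Z(\tau)=f_\mu(\tau)\,\dd\tau+\frac{\sigma}{\sqrt G}\,\dd W_0(\tau),\qquad\tau>0,
\end{equation}
where $W_0$ is a real standard Brownian motion. For every pulse sequence of duration $T$ there is a Markov kernel, not depending on $\mu$, that transforms $Z$ into data with law exactly $\PP_\mu$ for every spectrum $\mu$.
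\end{theorem}

\begin{proof}
Let $V$ be the space of curves $f_\nu$ with $\nu$ signed. It is dense in the real space $L^2(0,\infty)$, because a Laplace transform that vanishes on $I$ is zero. Choose an orthonormal basis $(\phi_k)$ of $L^2(0,\infty)$ inside $V$.

For each data path $y$, Lemma~\ref{lem:energy} shows that $f_\nu\mapsto s_\nu$ extends to a linear operator $\Phi_y$ into $L^2([0,T];\mathbb{R}^2)$ with $\|\Phi_y\|^2\le G$. Put $Q_y=(G-\Phi_y^*\Phi_y)^{1/2}$. This is a uniform limit of polynomials in $\Phi_y^*\Phi_y$, so $Q_yf$ is measurable in $y$. For every $y$,
\begin{equation}\label{eq:fill}
\|\Phi_yf\|^2+\|Q_yf\|^2=G\|f\|^2.
\end{equation}

Enlarge the experiment. After the scan, also observe $Y'_k=\langle Q_Yf,\phi_k\rangle+\sigma\zeta_k$ for all $k$, with independent standard normal $\zeta_k$. The enlarged model is defined for every $f\in V$. By the Girsanov and Cameron--Martin formulas and \eqref{eq:fill}, its likelihood ratio against $f=0$ is
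\[
\Lambda_f=\exp\Big(\frac{J(f)}{\sigma^2}-\frac{G\|f\|^2}{2\sigma^2}\Big),\qquad
J(f)=\int_0^T\Phi_Yf\cdot\dd Y+\sum_k\langle Q_Yf,\phi_k\rangle Y'_k.
\]
The functional $J$ is linear, and $\mathbb{E}_0\Lambda_f=1$ for all $f\in V$. These identities are the moment generating function of a Gaussian process. So under $f=0$, $J$ is centered Gaussian with covariance $\sigma^2G\langle f,f'\rangle$.

Put $Z_k=J(\phi_k)/G$. Under $f=0$ these are independent $N(0,\sigma^2/G)$ variables, and $J(f)=G\sum_k\langle f,\phi_k\rangle Z_k$ almost surely. Hence $\Lambda_f$ is a function of $(Z_k)$, and it is the density that shifts each $Z_k$ by $\langle f,\phi_k\rangle$. For $f=f_\mu$, the $Z_k$ therefore have the law of the coefficients of \eqref{eq:decay}. Because the likelihood ratio is a function of $(Z_k)$, the conditional law of $Y$ given $(Z_k)$ is the same for all $f$. This conditional law is the required kernel.
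\end{proof}

\begin{theorem}[One train for all tasks]\label{thm:ernst}
Assume (A), and let $T,P>0$. There is an ideal train of pulses with spacing $P$ and flip angle $\arccos e^{-P/T_1}$, of duration at most
\[
(T+2T_1)\Big(1+\frac{P^2}{12T_1^2}\Big)+P,
\]
from which every sequence of duration $T$ can be simulated with total variation error at most $\frac12\,\mathrm{SNR}\cdot e^{-R_-P}$. Here $\mathrm{SNR}=\sigma^{-1}|\mu|\sqrt{G/(2R_-)}$.
\end{theorem}

\begin{proof}
Put $x=P/(2T_1)$ and $E_1=e^{-2x}$. Use $n=\lceil G\coth x\rceil$ pulses and spoil at the end of each period. The bound on $nP$ follows from $x\coth x\le1+x^2/3$.

The longitudinal magnetization before pulse $k$ satisfies $z_1=1$ and $z_{k+1}=1-E_1+E_1^2z_k$. It does not depend on $R$ and is at least $1/(1+E_1)$. Period $k$ records $w_kf_\mu$ on $[0,P]$, where the known weight satisfies $w_k^2=(1-E_1^2)z_k^2\ge\tanh x$. A weighted average thus gives $f_\mu$ on $[0,P]$ with noise variance $\sigma^2/\sum w_k^2\le\sigma^2/G$.

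Add noise to reach the level of \eqref{eq:decay}, and use pure noise beyond $P$. The result differs from \eqref{eq:decay} by a shift of norm at most $|\mu|e^{-R_-P}/\sqrt{2R_-}$. The total variation distance is therefore at most $\mathrm{SNR}\cdot e^{-R_-P}/\sqrt{2\pi}$. Now apply Theorem~\ref{thm:sim}.
\end{proof}

These theorems have three consequences under (A).

1) Any estimator applied to any sequence has the same law as a randomized estimator applied to \eqref{eq:decay}. Every lower bound for Laplace inversion in white noise therefore holds for all sequences.

2) If $T_1/T\to0$, $P/T_1\to0$ and $\mathrm{SNR}\cdot e^{-R_-P}\to0$, one fixed train matches every sequence with only $1+o(1)$ times the scan time. This holds for all bounded losses at once, and the train needs neither feedback nor the true $T_2$ values.

3) The coefficient $1/(2T_1)$ in $G$ cannot be lowered. Constant irradiation with $\gamma^2|\mathbf{B}|^2=R_1R$ on resonance gives a steady state with $|s_R|^2=R_1/(4R)=\|e^{-R\tau}\|^2/(2T_1)$. A smaller coefficient would let the simulation increase the Kullback--Leibler divergence between two amplitudes of this compartment.

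\begin{Corollary}[Finitely many compartments]\label{cor:cr}
Assume (A). Let the spectrum consist of finitely many unknown amplitudes $\rho_k>0$ at distinct unknown rates $R^{(k)}$ in the interior of $I$. For every sequence of duration $T$, an estimator $\hat R$ that is unbiased for $R^{(j)}$ near the true parameters satisfies
\[
\frac{\operatorname{Var}\hat R}{(R^{(j)})^2}\ge\frac{8\sigma^2R^{(j)}}{G\rho_j^2}\prod_{k\ne j}\Big(\frac{R^{(j)}+R^{(k)}}{R^{(j)}-R^{(k)}}\Big)^4.
\]
\end{Corollary}

From here on we use the Paley--Wiener theorem. The map $h\mapsto g(z)=\int_0^\infty h(\tau)e^{-z\tau}\dd\tau$ is an isometry from $L^2(0,\infty)$ onto the Hardy space $H^2(\HH)$, with $\|g\|^2=\frac1{2\pi}\int|g(iy)|^2\dd y$. It gives
\begin{equation}\label{eq:hardy}
\Big|\int g\,\dd\nu\Big|\le\|g\|\,\|f_\nu\|,\qquad \sup_{\|g\|=1}|g(z)|=(2\re z)^{-1/2}.
\end{equation}

\begin{proof}[Proof of Corollary~\ref{cor:cr}]
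By Theorem~\ref{thm:sim}, the Cram\'er--Rao bound of \eqref{eq:decay} applies. It equals $\sigma^2/(G\rho_j^2\Delta^2)$, where $\Delta$ is the distance of $\tau e^{-R^{(j)}\tau}$ from the span of the other parameter derivatives of $f_\mu$. By duality, $\Delta$ is the maximum of $|g'(R^{(j)})|$ over unit vectors $g\in H^2$ that vanish at $R^{(j)}$ and vanish doubly at the other rates. These are the functions $Bg_1$ with $\|g_1\|=1$ and
\[
B(z)=\frac{z-R^{(j)}}{z+R^{(j)}}\prod_{k\ne j}\Big(\frac{z-R^{(k)}}{z+R^{(k)}}\Big)^2.
\]
So $\Delta=|B'(R^{(j)})|/\sqrt{2R^{(j)}}$, which gives the formula.
\end{proof}

We now turn to valid error bounds, for which the number of compartments is not given.

\begin{definition}[Regular spectrum and harmonic measure]\label{def:reg}
A spectrum $\mu_0$ is \emph{regular} if its support $\Sigma$ is a finite union of nondegenerate closed intervals and it has a density $p$ that is continuous and positive in the interior of $\Sigma$. Let $u$ be the continuous function on $\HH$ that vanishes on $\Sigma$, is harmonic on $\HH\setminus\Sigma$, and tends to $1$ at the imaginary axis and at infinity. For $r$ in the interior of $\Sigma$, put
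\[
D(r)=\lim_{y\to0}\frac{u(r+iy)}{|y|}.
\]
A spectrum is \emph{discrete} if its support $\Sigma$ is finite. In that case we set $u=1$ outside $\Sigma$.
\end{definition}

By the reflection principle and Hopf's lemma, $0<D(r)<\infty$ and
\begin{equation}\label{eq:local}
u(r+x+iy)=(D(r)+o(1))\,|y|\qquad\text{as }x+iy\to0.
\end{equation}
For a fixed true spectrum $\mu_0$ and small $\delta>0$, write
\[
L=\log\frac1\delta,\qquad
\mathcal{M}_\delta=\{\mu\ge0:\|f_\mu-f_{\mu_0}\|\le\delta\},\qquad
\omega(\delta)=\sup_{\mathcal{M}_\delta}\theta-\inf_{\mathcal{M}_\delta}\theta.
\]
Masses in $\mathcal{M}_\delta$ are uniformly bounded, because $|\mu|\le\sqrt{2R_+}\,\|f_\mu\|$. Positive constants $C,c$ below may depend on $\mu_0$ and on fixed auxiliary choices, but not on $\delta$ or on $\mu\in\mathcal{M}_\delta$.

\begin{Lemma}[Test functions]\label{lem:test}
Let $\mu_0$ be regular or discrete, let $\varepsilon>0$, and let $K\subset\HH$ be compact. In the discrete case assume $K\cap\Sigma=\emptyset$. There is a constant $C$ such that, for all small $\delta$, all $\mu\in\mathcal{M}_\delta$ and all $\Psi\in C^1_c(\HH)$ with $\bar\partial\Psi$ supported in $K$,
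\[
\Big|\int\Psi\,\dd(\mu-\mu_0)\Big|\le C\,\delta^{-\varepsilon}\sup_{z\in K}|\bar\partial\Psi(z)|\,\delta^{u(z)}.
\]
\end{Lemma}

\begin{proof}
Put $\nu=\mu-\mu_0$ and $\mathcal{S}(z)=\int(R-z)^{-1}\nu(\dd R)$. The Cauchy--Pompeiu formula gives $\int\Psi\,\dd\nu=\frac1\pi\int_K\mathcal{S}\,\bar\partial\Psi\,\dd A$, where $\dd A$ is area. After renaming $\varepsilon$, it suffices to prove, for small $\varepsilon$,
\begin{equation}\label{eq:area}
\int_K|\mathcal{S}|\,\delta^{-u}\,\dd A\le C\delta^{-3\varepsilon}.
\end{equation}

Let $\mu_0$ be regular. The function $1-u$ is superharmonic, harmonic off $\Sigma$, and zero at the boundary. By the Riesz decomposition \cite{saff}, there is a finite measure $\varpi\ge0$ on $\Sigma$ with
\begin{equation}\label{eq:green}
1-u(z)=\int\log\Big|\frac{z+t}{z-t}\Big|\,\varpi(\dd t).
\end{equation}
For each $L$ choose finitely many $t_k\in\Sigma$ so that point masses $2/L$ at the $t_k$ converge weakly to $\varpi$. Put
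\[
B(z)=\prod_k\Big(\frac{z-t_k}{z+t_k}\Big)^2.
\]
Then $-L^{-1}\log|B|\to1-u$ uniformly on compact subsets of $\HH\setminus\Sigma$. For small $\delta$ we get $|B|\ge\delta^{1-u+\varepsilon}$ on $K\cap\{u\ge\varepsilon\}$, and $|B|\le\delta^{1-2\varepsilon}$ on $\{u=\varepsilon\}$. By the maximum principle the second bound also holds on $\Sigma$.

We have $B\ge0$ on $I$ and $|B|\le1$ on $\HH$. Apply \eqref{eq:hardy} to $B(z)/(1+z)$ and use $\mu\ge0$ to obtain
\[
\int B\,\dd(\mu+\mu_0)\le C\delta^{1-2\varepsilon}.
\]
Next, for nonreal $z\in K$, write
\[
B(z)\mathcal{S}(z)=\int\frac{B(z)-B(R)}{R-z}\,\nu(\dd R)+\int\frac{B(R)}{R-z}\,\nu(\dd R).
\]
As a function of $R$, the first integrand is in $H^2$ with norm at most $2/\sqrt{2\re z}$. So the first term is $O(\delta)$. Since $\int_K|R-z|^{-1}\dd A(z)\le C$ for $R\in I$, we conclude that
\[
\int_K|B\mathcal{S}|\,\dd A\le C\delta^{1-2\varepsilon},\qquad\int_K|\mathcal{S}|\,\dd A\le C.
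\]
Use the first bound where $u\ge\varepsilon$ and the second where $u<\varepsilon$. This proves \eqref{eq:area}.

If $\mu_0$ is discrete, let the $t_k$ be its atoms. Then $B$ vanishes on $\Sigma$ and $|B|\ge c$ on $K$. The same computation gives $\int_K|\mathcal{S}|\,\dd A\le C\delta$.
\end{proof}

We record one consequence. Choose a smooth cutoff $\kappa$ with compact support $K\subset\HH$, equal to $1$ near $I\cup\{u\le1-\varepsilon\}$. Applying the lemma to $\kappa F$ shows that every holomorphic $F$ on $\HH$ satisfies
\begin{equation}\label{eq:transfer}
\Big|\int F\,\dd(\mu-\mu_0)\Big|\le C\delta^{1-2\varepsilon}\sup_K|F|,\qquad\mu\in\mathcal{M}_\delta.
\end{equation}

\begin{Lemma}[Ambiguity of the water content]\label{lem:mod}
As $\delta\to0$:
\begin{itemize}
\item[(a)] If $\mu_0$ is regular and $r$ is in the interior of $\Sigma$, then $\omega(\delta)=(1+o(1))\,2\pi p(r)/(D(r)L)$.
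\item[(b)] If $\mu_0$ is regular or discrete and $r\notin\Sigma$, then $\omega(\delta)=\delta^{u(r)+o(1)}$.
\end{itemize}
\end{Lemma}

\begin{proof}
Steps 1 to 3 prove the lower bounds for regular $\mu_0$. For discrete $\mu_0$, the lower bound follows by adding mass $\delta\sqrt{2R_-}$ at $R_-$. Steps 4 and 5 prove the upper bounds.

\emph{Step 1: hiding an atom at the threshold.} Call $g\in H^2$ admissible if $\|g\|=1$ and $g\ge0$ on $I$, and put $m=\int g\,\dd\mu_0+\delta$. We claim that, for $\lambda>0$,
\begin{equation}\label{eq:atom}
\lambda g(r)\le m\ \text{ for all admissible }g\quad\Longrightarrow\quad\omega(2\delta)\ge\lambda.
\end{equation}
Suppose $f_{\mu_0}-\lambda e^{-r\tau}$ were at distance more than $\delta$ from the convex cone $\{f_\mu:\mu\ge0\}$. A separating unit vector would have an admissible Laplace transform $g$ with $\int g\,\dd\mu_0-\lambda g(r)<-\delta$, contrary to the hypothesis. Hence some spectrum with an atom of mass at least $\lambda$ at $r$ lies in $\mathcal{M}_{3\delta/2}$. Moving mass $\lambda$ slightly to the right of $r$ keeps it in $\mathcal{M}_{2\delta}$ and lowers $\theta$ by $\lambda$. This proves \eqref{eq:atom}.

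\emph{Step 2: growth of admissible functions.} Shorten each interval of $\Sigma$ slightly at both ends. Call the resulting set $\tilde\Sigma$ and its harmonic measure $\tilde u$. Then $p\ge c$ on $\tilde\Sigma$. The maximum of $\tilde u-u\ge0$ is attained on the removed ends, where $\tilde u$ is at most a constant times the square root of the removed length. So $\tilde u\to u$ uniformly as that length tends to zero. By reflection, the normal derivatives at interior points converge too.

By \eqref{eq:hardy}, admissible functions are uniformly bounded on a fixed complex neighborhood of $I$. Bernstein's approximation theorem gives a polynomial of degree at most $CL$ within $\delta$ of $g$ on $I$. By Nikolskii's inequality, the supremum of a polynomial of degree $k\ge1$ on a fixed interval is at most $Ck^2$ times its $L^1$ norm there (see \cite{devore} for both facts). Therefore $|g|\le CL^2m$ on $\tilde\Sigma$, with $CL^2\ge1$.

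Let $v$ be the Poisson integral in $\HH$ of $\log^+|g(iy)|$. Since $\log^+x\le x^2/2$, we have $0\le v(z)\le1/\re z$. The subharmonic function $\log|g|-v$ is at most $0$ on $\HH$ and at most $\log(CL^2m)$ on $\tilde\Sigma$. By the maximum principle it is at most $(1-\tilde u)\log(CL^2m)$. As $m\ge\delta$,
\begin{equation}\label{eq:growth}
|g(z)|\le CL^2m\,e^{L\tilde u(z)},\qquad\re z\ge R_-/2.
\end{equation}
For $r\notin\Sigma$, \eqref{eq:atom} now gives $\omega(2\delta)\ge\delta^{\tilde u(r)}/(CL^2)$. Letting $\tilde u\to u$ proves the lower bound in (b).

\emph{Step 3: the lower bound in (a).} Fix $D_2>D_1>D(r)$ and write $z=x+iy$. Choose $\tilde\Sigma$, and then $0<s<D_2-D_1$, so that $[r-s,r+s]\subset\tilde\Sigma$ and $\tilde u(r+z)\le D_1|y|$ for $|x|,|y|\le s$. Put
\[
F(z)=g(r+z)e^{-Lz^2}/m,\qquad a=\frac{2\pi}{LD_2}.
\]
Take $s'\in[s/2,s]$ to be an odd multiple of $a/2$. The residue theorem on the rectangle $|x|\le s'$, $|y|\le s$ gives
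\[
a\sum_{|ja|<s'}F(ja)-\int_{-s'}^{s'}F(x)\,\dd x=\frac1{2i}\oint F(z)\Big(\cot\frac{\pi z}{a}+i\operatorname{sgn}y\Big)\dd z.
\]
For large $L$ the bracket has modulus at most $4e^{-LD_2|y|}$ on the contour. By \eqref{eq:growth}, the integrand is bounded there by
\[
CL^2\exp\big(-L[x^2+(D_2-D_1-s)|y|]\big)\le CL^2e^{-cL}.
\]
Every term of the sum is nonnegative. With $p_-=\min_{|x|\le s}p(r+x)$, we obtain
\[
a\,g(r)/m\le\int_{-s}^{s}F(x)\,\dd x+o(1)\le1/p_-+o(1),
\]
uniformly in $g$. So \eqref{eq:atom} applies with $\lambda=(1-o(1))\,a\,p_-$. Let $D_2\downarrow D(r)$ and $s\downarrow0$.

\emph{Step 4: the upper bound in (b).} Take $s<R_-/2$ so small that $[r-s,r+s]$ misses $\Sigma$. Choose smooth functions $\chi_-\le\mathbf{1}_{[0,r]}\le\chi_+$ on $[0,\infty)$ that equal the indicator outside $[r-s,r+s]$. Let $\kappa_0$ be smooth, zero below $s$ and one above $2s$. Put $\Psi_\pm(z)=\kappa_0(\re z)\chi_\pm(|z|)$.

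The support of $\bar\partial\Psi_\pm$ lies within $2s$ of the imaginary axis or of the circle $|z|=r$. On that circle $u\ge u(r)$, because the kernel in \eqref{eq:green} decreases as $|\arg z|$ grows. So, for small $s$, $u\ge u(r)-\varepsilon$ on the support. In the discrete case this is immediate. Since $\int\Psi_\pm\dd\mu_0=\theta(\mu_0)$ and $\int\Psi_-\dd\mu\le\theta(\mu)\le\int\Psi_+\dd\mu$, Lemma~\ref{lem:test} gives $\omega(\delta)\le C\delta^{u(r)-2\varepsilon}$.

\emph{Step 5: the upper bound in (a).} Let $\chi=\mathbf{1}_{(-\infty,0]}$. Rescaling Beurling's extremal function \cite{vaaler} gives entire functions $b_\pm$ with
\[
b_-\le\chi\le b_+\ \text{on }\mathbb{R},\qquad\int_{\mathbb{R}}|b_\pm-\chi|\,\dd x=\pi,\qquad|b_\pm(x+iy)|\le Ce^{|y|}.
\]
Fix $0<D_1<D(r)$. By \eqref{eq:local}, choose $s$ so that $[r-4s,r+4s]$ lies in the interior of $\Sigma$ and
\begin{equation}\label{eq:cone}
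u(r+z)\ge D_1|y|+2y^2\qquad\text{for }|z|\le4s.
\end{equation}
The entire function $A(z)=\pi^{-1/2}\int_z^{+\infty}e^{-w^2}\dd w$ satisfies $A(z)+A(-z)=1$, and $|A(z)|\le e^{y^2-x^2}$ for $x\ge0$. Put $A_1(z)=A(\sqrt L(z+s))$, $A_2(z)=A(\sqrt L(z-s))$ and
\[
\Theta_\pm(z)=A_1(z)+\big(A_2(z)-A_1(z)\big)\,b_\pm(LD_1z).
\]
On the real axis $0\le A_2-A_1\le1$, and
\begin{equation}\label{eq:real}
\Theta_\pm-\chi=(A_2-A_1)\big(b_\pm(LD_1x)-\chi\big)+O(e^{-Ls^2}),
\end{equation}
because the remainder is $A_1(1-\chi)-(1-A_2)\chi$. In the complex plane,
\begin{equation}\label{eq:complex}
|\Theta_\pm(z)|\le Ce^{L(D_1|y|+y^2)},\qquad
|\Theta_\pm(z)-\chi(x)|\le Ce^{L(D_1|y|+y^2-s^2)}\quad\text{if }|x|\ge2s.
\end{equation}

Let $0\le\kappa_1\le1$ be smooth, equal to $1$ for $|z|\le3s$ and to $0$ for $|z|\ge4s$. Let $\Psi_0$ be the product of two fixed real smooth functions with compact support. The first depends on the real part, equals $1$ on $[R_-/2,r-s]$, and vanishes outside $[R_-/4,r+s]$. The second depends on the imaginary part and equals $1$ on $[-4s,4s]$. Define
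\[
\Psi_\pm(r+z)=\kappa_1(z)\Theta_\pm(z)+(1-\kappa_1(z))\Psi_0(r+z),
\]
so that $\bar\partial\Psi_\pm=(\Theta_\pm-\Psi_0)\bar\partial\kappa_1+(1-\kappa_1)\bar\partial\Psi_0$.

The second term is fixed and its support misses $\Sigma$, so $u\ge c$ there. The first term is supported in $3s\le|z|\le4s$. On this annulus, either $|x|\ge2s$ and $\Psi_0(r+z)=\chi(x)$, or $y^2\ge5s^2$. In both cases \eqref{eq:cone} and \eqref{eq:complex} give $|\Theta_\pm-\Psi_0|e^{-Lu}\le Ce^{-Ls^2}$. Lemma~\ref{lem:test}, with a small enough $\varepsilon$, now gives $\int\Psi_\pm\dd(\mu-\mu_0)=O(e^{-cL})$.

By \eqref{eq:real}, $\Psi_-\le\mathbf{1}_{[R_-,r]}\le\Psi_+$ on $I$ up to $O(e^{-Ls^2})$. With $p_+=\max_{|x|\le4s}p(r+x)$, it follows that
\[
\theta(\mu)\le\int\Psi_+\dd\mu_0+O(e^{-cL})\le\theta(\mu_0)+\frac{\pi p_+}{LD_1}+O(e^{-cL}).
\]
The function $\Psi_-$ gives the matching lower estimate for $\theta(\mu)$. Hence $\omega(\delta)\le2\pi p_+/(LD_1)+O(e^{-cL})$. Let $D_1\uparrow D(r)$ and $s\downarrow0$.
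\end{proof}

\begin{theorem}[Smallest error bound without ground truth]\label{thm:law}
Assume (B). Fix $I,r,\psi,\sigma,\alpha$, a true spectrum $\mu_0$ and $0<\varepsilon<1$. Define
\[
\mathcal{E}_T^{\pm}=
\begin{cases}
(1\pm\varepsilon)\,\dfrac{2\pi p(r)}{D(r)\log T}, & \text{if $\mu_0$ is regular and $r$ is in the interior of $\Sigma$},\\[3mm]
T^{-u(r)/2\pm\varepsilon}, & \text{if $\mu_0$ is regular or discrete and $r\notin\Sigma$}.
\end{cases}
\]
Every family of valid error bounds $\mathcal{E}_T$, based on arbitrary sequences of duration $T$, satisfies
\[
\liminf_{T\to\infty}\PP_{\mu_0}(\mathcal{E}_T\ge\mathcal{E}_T^-)\ge1-2\alpha.
\]
The bound of Section~\ref{sec:method}, which uses an ideal sequence, satisfies $\PP_{\mu_0}(\mathcal{E}_T\le\mathcal{E}_T^+)\to1$.
\end{theorem}

\begin{proof}
Fix a small $\epsilon_1>0$ and put $\delta=T^{-1/2-\epsilon_1}$. Choose $\epsilon_2>0$ with $(1+2\epsilon_1)(1-2\epsilon_2)>1$. Apply \eqref{eq:transfer} to $F(z)=s_z(t)$ and use \eqref{eq:holo}. For $\mu\in\mathcal{M}_\delta$ this gives $|s_\mu(t)-s_{\mu_0}(t)|\le C\delta^{1-2\epsilon_2}$, uniformly over sequences, data paths and times. By Girsanov's formula,
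\[
\mathrm{KL}(\PP_{\mu_0},\PP_\mu)=\frac1{2\sigma^2}\,\mathbb{E}_{\mu_0}\int_0^T|s_\mu-s_{\mu_0}|^2\dd t\le CT\delta^{2-4\epsilon_2}\to0.
\]
Choose $\mu',\mu''\in\mathcal{M}_\delta$ with $\theta(\mu')-\theta(\mu'')\ge(1-\epsilon_1)\omega(\delta)$. By validity and Pinsker's inequality, the interval $\hat\theta\pm\mathcal{E}_T$ contains both values with $\PP_{\mu_0}$-probability at least $1-2\alpha-o(1)$. On this event $\mathcal{E}_T\ge(1-\epsilon_1)\omega(\delta)/2$. Lemma~\ref{lem:mod}, with $L=(\frac12+\epsilon_1)\log T$, proves the first claim once $\epsilon_1$ is small enough.

For the second claim, $\varrho_T=T^{-1/2+o(1)}$ and $\eta_T=O(T^{-1})$. With probability tending to one, $\mu_0$ lies in the set $\mathcal{C}$ of \eqref{eq:set}. Then every $\mu\in\mathcal{C}$ satisfies
\[
\|f_\mu-f_{\mu_0}\|\le2\varrho_T+\eta_T(|\mu|+|\mu_0|).
\]
Together with $|\mu|\le\sqrt{2R_+}\|f_\mu\|$, this bounds $|\mu|$ and gives $\mathcal{C}\subset\mathcal{M}_{3\varrho_T}$ for large $T$. So $\mathcal{E}_T\le\omega(3\varrho_T)/2$, and Lemma~\ref{lem:mod} applies.
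\end{proof}

Under the assumptions of this theorem:

1) The competing sequence and estimator may be designed for the true spectrum itself. The construction in Section~\ref{sec:method} knows neither $p$ nor $\Sigma$ and still has the same constant or exponent.

2) If the threshold cuts through a continuous spectrum, halving the bound requires squaring the scan time, to leading order. A network trained on a narrow family of spectra can report a smaller bound only by giving up validity on other spectra.

3) For a regular spectrum $0<u<1$ off the support. So even a threshold lying between two separated peaks gives a slower rate than the $T^{-1/2+o(1)}$ of a discrete spectrum.

\section{Results}

We evaluate the formulas at cardiac values, using the lesion threshold of $52.8$ ms from \cite{source}. The numbers illustrate the theorems; no simulated or measured data are involved.

\subsection{Scan time and discrete compartments}

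Take a common $T_1=1200$ ms, $T_2\le100$ ms and $P=1$ s. The train in Theorem~\ref{thm:ernst} lasts at most $1.06\,T+3.6$ s. For $\mathrm{SNR}\le1000$, it reproduces every sequence of duration $T$ within total variation $0.023$.

For compartments at $40$ ms and $70$ ms, the product in Corollary~\ref{cor:cr} is $(110/30)^4\approx181$. The second compartment thus raises the lower bound on the standard deviation by a factor of about $13$. This bound holds for every sequence.

\subsection{Continuous spectra}

Let $\Sigma=[r_1,r_2]$, and let $\mathsf{K}$ be the complete elliptic integral of the first kind with modulus $r_1/r_2$. The Schwarz--Christoffel map of the first quadrant onto a rectangle gives $u(z)=1-\re\operatorname{sn}^{-1}(z/r_1)/\mathsf{K}$ there. Hence
\begin{align*}
D(r)&=\frac{r_2}{\mathsf{K}\sqrt{(r^2-r_1^2)(r_2^2-r^2)}} &&(r_1<r<r_2),\\
u(r)&=\frac{r_2}{\mathsf{K}}\int_r^{r_1}\frac{\dd x}{\sqrt{(r_1^2-x^2)(r_2^2-x^2)}} &&(0<r<r_1).
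\end{align*}
Three voxels of unit mass show the three regimes of Theorem~\ref{thm:law}. The constants are rounded.

\begin{center}
\begin{tabular}{ll}
\hline
True $T_2$ spectrum & Smallest valid bound as $T\to\infty$\\
\hline
One compartment at $40$ ms & $T^{-1/2+o(1)}$\\
Regular, supported on $35$--$50$ ms & $T^{-0.12+o(1)}$\\
Uniform in $\log T_2$ on $30$--$100$ ms & $(5.9+o(1))/\log T$\\
\hline
\end{tabular}
\end{center}

The first two voxels contain no water above the threshold. Certifying this is much slower for the second one.

\section{Discussion}

\subsection{Generalization error across sequences}

The generalization error in \cite{source} compares a fitted curve $\mathcal{N}$ with the true decay between echo times. Under (A), the $L^2$ version of this error also controls predictions for sequences that were never run. For a sequence without feedback, the operator $\Phi$ from the proof of Theorem~\ref{thm:sim} satisfies
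\[
\|\Phi\mathcal{N}-s_\mu\|_{L^2(0,T)}\le\sqrt G\,\|\mathcal{N}-f_\mu\|\qquad\text{for every }\mathcal{N}\in L^2(0,\infty).
\]
Prediction is therefore stable, although recovery of the spectrum is not. For the same reason, agreement with data from a second sequence is weak evidence that a fitted spectrum is correct.

\subsection{Extension of theory}

Within the family of power laws, assumption (B) marks the exact point beyond which $T_1$ contrast improves the error law.

\begin{Corollary}[Power laws]\label{cor:power}
Let $R_1=c_1R^\beta$ with known $c_1>0$ and $\beta\ge0$. Theorem~\ref{thm:law} holds with $\HH$ in Definition~\ref{def:reg} replaced by the sector $|\arg z|<\pi/(2\max(1,\beta))$, on whose boundary $u=1$. For $\beta>1$ the upper bound is attained by ideal saturation recovery. For a regular spectrum, the constant or exponent is strictly better than under (A) if and only if $\beta>1$.
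\end{Corollary}

\begin{proof}
For $\beta\le1$, (B) holds. Let $\beta>1$ and index the compartments by $w=R_1$. In this proof, spectra and their Laplace transforms $f$ are taken in the variable $w$. The function $R(w)=(w/c_1)^{1/\beta}$ maps $\HH$ into itself. The argument for \eqref{eq:holo} then shows that the signals are holomorphic and locally bounded in $w\in\HH$, uniformly over sequences and times. Lemmas~\ref{lem:test} and \ref{lem:mod} concern only measures on an interval. So the proof of the lower bound applies unchanged.

For the upper bound, use the following block: spoil, apply a $90^\circ$ pulse, spoil, wait for time $t$, apply a $90^\circ$ pulse, and integrate the real signal for unit time. The reading has variance $\sigma^2$ and mean
\[
\int k(w)(1-e^{-wt})\,\mu(\dd w),\qquad k(w)=\frac{1-e^{-R(w)}}{R(w)}.
\]
Take $P$ and $d$ as in Section~\ref{sec:method}, and $n=\lfloor T/(2P+2)\rfloor$. Run $n$ blocks with $t=P$ and call their average $\bar y$. Run $n$ more with $t_j=jP/n$ and call their readings $y_j$. Form the step function equal to $\bar y-y_j$ on $(t_{j-1},t_j]$ and zero beyond $P$, and project it onto $d$ Laguerre functions as before.

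This estimates $f_{k\mu}$. The noise has expected squared norm at most $\sigma^2(d+1)P/n$. The bias has norm at most $C|\mu|(P/n+\sqrt Pe^{-cP}+e^{-cd})$, with constants depending only on the known range of $w$. Define $\mathcal{C}$ as in \eqref{eq:set}, using $f_{k\mu}$ and these two bounds. The resulting error bound is valid. With probability tending to one, all $\mu\in\mathcal{C}$ satisfy $\|f_{k\mu}-f_{k\mu_0}\|\le\delta=T^{-1/2+o(1)}$.

The function $k$ has no zeros in $\HH$. Apply \eqref{eq:transfer} to the spectra $k\mu$ and $k\mu_0$ with $F(w)=e^{-w\tau}/k(w)$. This gives $|f_\mu(\tau)-f_{\mu_0}(\tau)|\le C\delta^{1-2\varepsilon}e^{-c\tau}$ for every small $\varepsilon>0$. So $\|f_\mu-f_{\mu_0}\|\le T^{-1/2+o(1)}$ on $\mathcal{C}$, and Lemma~\ref{lem:mod} gives the upper bound.

Finally, $R\mapsto c_1R^\beta$ maps the sector conformally onto $\HH$. It preserves harmonic measure and the ratio $p/D$. For a regular spectrum, passing from $\HH$ to a smaller sector strictly increases $u$ off $\Sigma$, by the maximum principle. It strictly increases $D$ by Hopf's lemma.
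\end{proof}

The model has limits. Exchange, magnetization transfer, and compartment-specific diffusion or frequency shifts are excluded. With these effects, other sequences can reveal information that the decay curve lacks. The attaining sequences assume ideal pulses and spoiling in a homogeneous field, although the lower bounds do not. Theorem~\ref{thm:law} is asymptotic for a fixed spectrum and does not treat a threshold at an endpoint of the support. The exact law for a general joint $T_1$--$T_2$ spectrum is not determined here.

\section{Conclusion}

For non-exchanging compartments with a common known $T_1$, observed in white Gaussian noise, one decay curve with gain $1+T/(2T_1)$ simulates every pulse sequence of duration $T$. For a regular spectrum and long scans, the smallest ground-truth-free error bound on the water content beyond a $T_2$ threshold is set by the harmonic measure of the support and, inside the support, by the density at the threshold. Repeated ideal $90^\circ$ pulses and a convex program attain its constant or exponent. The same law holds when $T_1\propto T_2^\beta$ with $0\le\beta\le1$, and it improves when $\beta>1$.

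\begin{thebibliography}{99}
\bibitem{source} M. Zhang, Q. Cai, Y. Chen, et al., ``Error bound analysis of physics-informed neural networks-driven $T_2$ quantification in cardiac magnetic resonance imaging,'' arXiv:2512.14211, 2025.
\bibitem{ma} D. Ma et al., ``Magnetic resonance fingerprinting,'' \emph{Nature}, vol. 495, 2013.
\bibitem{beracha} I. Beracha, A. Seginer, and A. Tal, ``Adaptive model-based magnetic resonance,'' \emph{Magn. Reson. Med.}, vol. 90, 2023.
\bibitem{zhao} B. Zhao et al., ``Optimal experiment design for magnetic resonance fingerprinting: Cram\'er--Rao bound meets spin dynamics,'' arXiv:1710.08062.
\bibitem{asslander} J. Assl\"ander, R. Lattanzi, D. K. Sodickson, and M. A. Cloos, ``Optimized quantification of spin relaxation times in the hybrid state,'' arXiv:1703.00481.
\bibitem{leitao} D. Leit\~ao et al., ``Efficiency analysis for quantitative MRI of T1 and T2 relaxometry methods,'' arXiv:2005.02876.
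\bibitem{ernst} R. R. Ernst and W. A. Anderson, ``Application of Fourier transform spectroscopy to magnetic resonance,'' \emph{Rev. Sci. Instrum.}, vol. 37, 1966.
\bibitem{lapert} M. Lapert, E. Ass\'emat, S. J. Glaser, and D. Sugny, ``Optimal control of the signal-to-noise ratio per unit time for a spin-1/2 particle,'' \emph{Phys. Rev. A}, vol. 90, 2014.
\bibitem{bertero} M. Bertero, P. Boccacci, and E. R. Pike, ``On the recovery and resolution of exponential relaxation rates from experimental data,'' \emph{Proc. R. Soc. Lond. A}, vol. 383, 1982.
\bibitem{korevaar} J. Korevaar, \emph{Tauberian Theory: A Century of Developments}. Springer, 2004.
\bibitem{whittall} K. P. Whittall and A. L. MacKay, ``Quantitative interpretation of NMR relaxation data,'' \emph{J. Magn. Reson.}, vol. 84, 1989.
\bibitem{stark} P. B. Stark, ``Inference in infinite-dimensional inverse problems: discretization and duality,'' \emph{J. Geophys. Res.}, vol. 97, 1992.
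\bibitem{parker} R. L. Parker and Y.-Q. Song, ``Assigning uncertainties in the inversion of NMR relaxation data,'' \emph{J. Magn. Reson.}, vol. 174, 2005.
\bibitem{brown} H. J. Brown and Y. Grabovsky, ``On feasibility of extrapolation of completely monotone functions,'' \emph{SIAM J. Math. Anal.}, 2024.
\bibitem{kzhang} K. Zhang, ``How much rate heterogeneity can finite kinetic data hide?'' arXiv:2611.36950, 2026.
\bibitem{celik} H. Celik, M. Bouhrara, D. A. Reiter, K. W. Fishbein, and R. G. Spencer, ``Stabilization of the inverse Laplace transform of multiexponential decay through introduction of a second dimension,'' \emph{J. Magn. Reson.}, vol. 236, 2013.
\bibitem{willems} J. C. Willems, ``Dissipative dynamical systems, part I: General theory,'' \emph{Arch. Ration. Mech. Anal.}, vol. 45, 1972.
\bibitem{rourke} D. E. Rourke, L. Khodarinova, and A. A. Karabanov, ``Two-level systems with relaxation,'' \emph{Phys. Rev. Lett.}, vol. 92, 2004.
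\bibitem{blackwell} D. Blackwell, ``Equivalent comparisons of experiments,'' \emph{Ann. Math. Statist.}, vol. 24, 1953.
\bibitem{smith} A. Smith and A. Thakurta, ``Fully adaptive composition for Gaussian differential privacy,'' arXiv preprint, 2022.
\bibitem{donoho} D. L. Donoho, ``Statistical estimation and optimal recovery,'' \emph{Ann. Statist.}, vol. 22, 1994.
\bibitem{totik} V. Totik, ``Asymptotics for Christoffel functions for general measures on the real line,'' \emph{J. Anal. Math.}, vol. 81, 2000.
\bibitem{trefethen} L. N. Trefethen, ``Quantifying the ill-conditioning of analytic continuation,'' \emph{BIT Numer. Math.}, vol. 60, 2020.
\bibitem{saff} E. B. Saff and V. Totik, \emph{Logarithmic Potentials with External Fields}. Springer, 1997.
\bibitem{devore} R. A. DeVore and G. G. Lorentz, \emph{Constructive Approximation}. Springer, 1993.
\bibitem{vaaler} J. D. Vaaler, ``Some extremal functions in Fourier analysis,'' \emph{Bull. Amer. Math. Soc.}, vol. 12, 1985.
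\end{thebibliography}

\end{document}
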